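# Finite Fisher Information and the Cumulative Error in the Bayesian Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

(Abbreviated Title: Cumulative Error in the Bayesian CLT)

**Abstract**

Consider i.i.d. sampling from an identifiable dominated family indexed by an open subset of $\mathbf R^d$, with a positive, locally Lipschitz prior density. No smoothness in the parameter is assumed. Let $\delta_n(\theta)$ be the expected squared Hellinger distance from the posterior to the best normal approximation with nonrandom covariance. At almost every $\theta$ where $\sum_n\delta_n(\theta)/n$ converges, we prove that the family is differentiable in quadratic mean outside a set of density zero. At almost every $\theta$ that is identified by finitely many bounded moments, we obtain an exact criterion: the series converges if and only if the family is differentiable in quadratic mean, with nonsingular Fisher information, outside a set of finite logarithmic measure. For a location family, the series converges almost everywhere if the Fisher information is finite and diverges almost everywhere otherwise. Examples show that the rate is sharp.

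*AMS subject classifications.* Primary 62F15, 62F12; secondary 62B10, 42B25.

*Key words and phrases.* Bernstein-von Mises theorem, Fisher information, differentiability in quadratic mean, Hellinger distance, square function.

**1. Introduction.** We determine how regular a parametric family must be for its posterior distributions to approach normality with finite cumulative error. Apart from a small exceptional set of parameter values, and subject to an identifiability condition, the answer is Le Cam's differentiability in quadratic mean.

Let $\{p_\theta:\theta\in\Omega\}$, $\Omega\subset\mathbf R^d$, be a family of densities, $w$ a prior density, and $w_n$ the posterior density given $X^n=(X_1,\dots,X_n)$. Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$, and let $\phi_{\mu,\Sigma}$ be the normal density. We measure the error in the Bayesian central limit theorem by

$$\delta_n(\theta)=\inf_\Sigma\,E_\theta\inf_\mu H^2(w_n,\phi_{\mu,\Sigma}).\tag{1.1}$$

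The mean may depend on the data. The covariance depends only on $n$ and $\theta$, and neither its size nor its shape is prescribed. The cumulative error, which gives equal weight to each doubling of the sample, is

$$\mathcal C(\theta)=\sum_{n\ge1}\frac{\delta_n(\theta)}n.\tag{1.2}$$

Clarke and Barron (1990a) showed that posterior normality in relative entropy is equivalent to the $(d/2)\log n$ expansion of the Bayes risk. Their equivalence holds within a class of families already assumed to be regular. Their normal approximation, however, is scaled by the posterior covariance, so it makes sense without a Fisher information. This raises the question of whether normality of the posterior forces the regularity.

Convergence of $\delta_n$ to zero does not force it. Normal limits occur at the rate $(n\log n)^{-1/2}$ in families with infinite information; see Woodroofe (1972) and the example in Section 2. We show that the dividing line is convergence of (1.2).

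Theorem 2.2 says that, for almost every $\theta$, finiteness of $\mathcal C(\theta)$ forces the existence of a square integrable score. Theorem 2.1 adds identifiability by bounded moments and gives a necessary and sufficient condition. Its sufficiency half supplies a rate under the classical hypotheses. At almost every $\theta$ where Conditions 1 and 2 of Clarke and Barron (1990a) hold, $\mathcal C(\theta)$ is finite. By Kronecker's lemma, $\delta_n(\theta)=o(1/\log n)$ there, outside a set of $n$ of logarithmic density zero.

Relative entropy dominates $H^2$, so our necessity results also hold with relative entropy in (1.1). Sufficiency is proved for the Hellinger distance only.

We turn to related work. Posterior normality under differentiability in quadratic mean and a testing condition is due to Le Cam; see Le Cam (1986) and van der Vaart (1998, Chapter 10). Brunel (2026) treats log-concave posteriors under very weak smoothness. These results give no rate. The error bounds of Hipp and Michel (1976), Katsevich (2023), and Katsevich and Rigollet (2023) require higher smoothness of the likelihood.

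In the converse direction, the closest result is that of Ghosal, Ghosh and Samanta (1995). They characterize the existence of a posterior limit in terms of the limiting likelihood ratio process, which is assumed to exist. We assume neither a limit experiment nor continuity in the parameter. The almost everywhere passage from a Hellinger Lipschitz condition to differentiability goes back to Le Cam (1970).

Our criterion has two precedents outside Bayesian statistics. For optimally normed i.i.d. sums, the Kolmogorov distances to the normal law are summable against $1/n$ exactly when the variance is finite; see Friedman, Katz and Koopmans (1966), Egorov (1973) and Heyde (1973). In analysis, square functions characterize points of differentiability and tangent points of curves, up to null sets; see Stein and Zygmund (1964) and Bishop and Jones (1994). The series (1.2) plays the part of such a square function.

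The two directions use different methods. For sufficiency, we bound $\delta_n$ by the mean square deviation of $\sqrt{p_\theta}$ from an affine function at scale $n^{-1/2}$, together with a Lindeberg term. These bounds are summed by the Fourier form of the estimate of Dorronsoro (1985) and by the Marcinkiewicz integral (Stein, 1970). For necessity, we show that a nearly normal posterior makes the log likelihood of one observation nearly affine. A truncated chi-square divergence across a parameter interval, divided by the squared length, is then an almost supermartingale under bisection, in the sense of Robbins and Siegmund (1971).

Section 2 states the results and gives an example. Section 3 proves sufficiency, and Sections 4 and 5 prove necessity. Section 6 gives applications to location families and to the Bayes factor.

**2. Conditions and Main Results.** The following assumptions hold throughout. The sample space is standard Borel, and the densities $p_\theta(x)$ are jointly measurable and taken with respect to a $\sigma$-finite measure $\lambda$. Distinct parameters give distinct distributions. The set $\Omega$ is open, and $w$ is positive and locally Lipschitz on $\Omega$ and zero elsewhere.

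Put $s_\theta=\sqrt{p_\theta}$ and $h(\theta,y)=\|s_\theta-s_y\|$, with the norm of $L^2(\lambda)$. A set $N$ is *thin* at $\theta$ if it has finite logarithmic measure there:

$$\int_{N\cap B(\theta,1)}|y-\theta|^{-d}\,dy<\infty.$$

A thin set has Lebesgue density zero at $\theta$. The family is *differentiable in quadratic mean at $\theta$ off $N$* if there is $\dot s\in L^2(\lambda)^d$, vanishing where $p_\theta=0$, such that

$$\|s_y-s_\theta-\dot s\cdot(y-\theta)\|=o(|y-\theta|)\qquad\text{as }y\to\theta,\ y\notin N.$$

If $N$ has density zero, $\dot s$ is unique, and the Fisher information is $I(\theta)=4\int\dot s\dot s^T d\lambda$.

**Condition A:** *For some $K$, the set $\{y\in\Omega:h(\theta,y)>K|y-\theta|\}$ is thin at $\theta$.*

**Condition B:** *There is a bounded statistic $\psi(X)$ with values in some Euclidean space, possibly depending on $\theta$, such that*

$$|E_y\psi-E_\theta\psi|\ge\min(|y-\theta|,1)\qquad\text{for all }y\in\Omega.$$

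Condition B implies $h(\theta,y)\ge c\min(|y-\theta|,1)$. It does not require continuity in the parameter.

Both conditions follow from those of Clarke and Barron (1990a). Their Condition 2 is differentiability in quadratic mean with nonsingular information, which gives Condition A. It also shows that a multiple of the score, truncated at a high level, satisfies Condition B for $y$ near $\theta$. Their Condition 1 says that $P_y\to P_\theta$ weakly exactly when $y\to\theta$. Hence finitely many bounded continuous functions handle the remaining $y$.

**Theorem 2.1:** *For every $\theta$ outside a Lebesgue null set, if Condition B holds at $\theta$, then the following are equivalent:*

*i) $\mathcal C(\theta)<\infty$;*

*ii) Condition A holds at $\theta$;*

*iii) the family is differentiable in quadratic mean at $\theta$ off a thin set, and $I(\theta)$ is positive definite.*

The existence of a score does not depend on Condition B.

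**Theorem 2.2:** *At almost every $\theta$ with $\mathcal C(\theta)<\infty$, the family is differentiable in quadratic mean off a set of density zero.*

Some exceptional set is unavoidable, since changing $p_y$ on a null set of $y$ does not change the posterior distribution.

We illustrate sharpness with one class of families. Let $X=(V,\theta+Z/\sqrt V)$, where $Z$ is standard normal and $V>0$ is independent of $Z$, and take a standard normal prior. The Fisher information is $EV$. If $EV=\infty$, then $h^2(\theta,\theta+u)/u^2=2E(1-e^{-Vu^2/8})/u^2\to\infty$ as $u\to0$. The posterior is exactly normal, with precision $Q_n=1+V_1+\dots+V_n$, even when $EV=\infty$. This is why the covariance in (1.1) must be nonrandom. Here

$$\delta_n\asymp\inf_{c>0}E\min\{1,\log^2(Q_n/c)\}.$$

In the next three paragraphs, $2^k\le n<2^{k+1}$ and $k$ is large.

*No better rate holds for regular families.* Given $a_j\ge0$ with $\sum a_j\le1$, let $P(V=2^j)=a_j2^{-j}$ for $j\ge1$, and let $V=1$ otherwise. With probability tending to one, $Q_n/n$ is near $EV\le2$. With probability at least $a_k/2$, exactly one $V_i$ equals $2^k$ and $Q_n/n>EV+0.4$. Hence $\delta_n\ge ca_k$, for an arbitrary summable sequence.

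*No higher power of $\delta_n$ will do.* Let $P(V=2^j)=2^{-j}$ for $j\ge1$, so that $EV=\infty$. Truncating each $V_i$ at $nk$ changes $Q_n$ with probability $O(1/k)$. The truncated sum has mean of order $nk$ and variance $O(n^2k)$. Thus $\delta_n=O(1/\log n)$, and $\sum\delta_n^{1+\epsilon}/n<\infty$ for every $\epsilon>0$.

*The covariance cannot be fixed at $(nI(\theta))^{-1}$.* In the first construction take $a_j=j^{-3/2}/3$. With probability tending to one, no $V_i$ exceeds $2^k$. The truncated average has standard deviation $O(k^{-3/4})$, and its mean is below $EV$ by an amount of order $k^{-1/2}$. The error with variance $1/(nEV)$ is therefore at least $c/k$, and the corresponding series diverges.

**3. Sufficiency.** Here we prove that ii) implies i) and iii). We write $\lesssim$ for inequality up to a constant independent of the sample size. The constants $c$ and $C$ may change from line to line.

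For a compact set $F\subset\Omega$, let $\rho(y)$ be the distance from $y$ to $F$. Let $\pi(y)$ be a measurably chosen nearest point of $F$, and put $a(y)=h(y,\pi(y))$.

**Lemma 3.1:** *Almost all points satisfying Condition A are covered by countably many compact sets $F\subset\Omega$ on which $\theta\mapsto s_\theta$ is Lipschitz and for which*

$$\int_{N\setminus F}\log^+\frac{a(y)}{\rho(y)}\,dy<\infty,\tag{3.1}$$

*where $N=\{\rho\le r_1\}\subset\Omega$ for some $r_1>0$.*

**Proof:** Fix a closed ball whose threefold enlargement lies in $\Omega$. Let $F_0$ consist of its points $\theta$ with

$$\int_\Omega\mathbf 1\{h(\theta,y)>K|y-\theta|\}\,|y-\theta|^{-d}dy\le\eta.$$

Since $h\le\sqrt2$, each point of the ball satisfying Condition A lies in $F_0$ for large $K$.

Take $\theta,\theta'\in F_0$ at distance $r$. Each excludes a subset of $B(\theta,r)\cap B(\theta',r)$ of volume at most $\eta r^d$. For small $\eta=\eta(d)$, some point is excluded by neither, so $h(\theta,\theta')\le2Kr$.

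By the density theorem and Egorov's theorem, almost all of $F_0$ is covered by countably many compact sets $F\subset F_0$ such that $|F_0\cap B(\theta,r)|\ge cr^d$ for $\theta\in F$ and $r\le r_1$. Suppose $2\rho(y)\le r<\min(r_1,a(y)/5K)$. Then $|F_0\cap B(y,r)|\ge cr^d$, and every $\theta$ in this set satisfies $h(\theta,y)\ge a(y)-4Kr>K|y-\theta|$. Integration in $r$ gives

$$\int_{F_0}\mathbf 1\{h(\theta,y)>K|y-\theta|\}\,|y-\theta|^{-d}d\theta\ge c\log^+\frac{a(y)}{\rho(y)}-C.$$

The integral of the left side over $y$ is at most $\eta|F_0|$. □

Fix such an $F$. Extend $s|_F$ by Kirszbraun's theorem, multiply by a cutoff in $\theta$, and take absolute values pointwise in $x$. This gives a nonnegative, compactly supported, $L$-Lipschitz map $g:\mathbf R^d\to L^2(\lambda)$ equal to $s$ on $F$.

By Rademacher's theorem for Hilbert space valued maps, $g$ is differentiable almost everywhere. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this to each $g(\cdot,x)$ shows that, for almost every $\theta\in F$, the derivative vanishes where $p_\theta=0$.

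**Proof that ii) implies iii):** We have $\|s_y-g(y)\|\le a(y)+L\rho(y)$, and $|y-\theta|\ge\rho(y)$ for $\theta\in F$. For each $j$, therefore,

$$\int_F\int_N\frac{\mathbf 1\{j\|s_y-g(y)\|>|y-\theta|\}}{|y-\theta|^d}\,dy\,d\theta\lesssim\int_{N\setminus F}\log^+\frac{j(a+L\rho)}\rho\,dy<\infty.$$

So for almost every $\theta\in F$, all the sets $N_j=\{y:j\|s_y-g(y)\|>|y-\theta|\}$ are thin. If $t_j\downarrow0$ fast enough, $\bigcup_j(N_j\cap B(\theta,t_j))$ is thin too. Off this set, $s$ has the same derivative as $g$. The lower bound on $h$ from Condition B makes $I(\theta)$ positive definite. □

Next let $\sigma_k=2^{-k/2}$ and $A_k=\nabla(g*\phi_{0,\sigma_k^2I})$. Let $D=\min(\rho,(2-\rho)^+)$, a compactly supported version of $\rho$. For $\theta\in F$ define

$$\beta_k(\theta)=\sigma_k^{-2}\int\Big[\|g(\theta+\sigma_ku)-g(\theta)-\sigma_kA_k(\theta)\cdot u\|^2+D(\theta+\sigma_ku)^2\Big]e^{-|u|}du,$$

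$$\Lambda_k(\theta)=\int|A_k(\theta)|^2\min\Big(1,\frac{\sigma_k^2|A_k(\theta)|^2}{s_\theta^2}\Big)d\lambda,\qquad\varepsilon_k=\beta_k+\Lambda_k+2^{-k}.$$

**Lemma 3.2:** *We have $\int_F\sum_k\varepsilon_k(\theta)\,d\theta<\infty$.*

**Proof:** With $\sigma=\sigma_k$, the first term in $\beta_k$ corresponds to the Fourier multiplier

$$e^{i\sigma\omega\cdot u}-1-i\sigma(\omega\cdot u)e^{-\sigma^2|\omega|^2/2}.$$

Its modulus is at most $C(1+|u|^2)\min(1,\sigma^2|\omega|^2)$. Since $\sum_k\sigma_k^{-2}\min(1,\sigma_k^4|\omega|^4)\lesssim|\omega|^2$, Plancherel's theorem bounds the total contribution by $C\int\|\nabla g\|^2$.

The second term contributes at most

$$C\int D(y)^2\int_F|y-\theta|^{-d-2}d\theta\,dy\lesssim\int_{\{D>0\}}\frac{D^2}{\rho^2}\,dy<\infty.$$

For $\Lambda_k$, first take an $x$ with $\sigma_k|A_k|>s_\theta$. Since $g\ge0$, the difference inside the norm in $\beta_k$ is at least $\sigma_k|A_k|$ at this $x$ whenever $A_k\cdot u\le-2|A_k|$. Such $x$ therefore contribute at most $C\beta_k$.

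At the other $x$, the integrand is at most $\min(\sigma_k^2A_*^4/s_\theta^2,\ s_\theta^2/\sigma_k^2)$, where $A_*=\sup_k|A_k|$. These bounds sum to at most $CA_*^2$. The Hardy-Littlewood maximal inequality in $\theta$ gives $\iint A_*^2\,d\theta\,d\lambda\lesssim\int\|\nabla g\|^2$. □

Put $m_F=\int_Fw(y)p_y^n\,dy$. For $n\ge r_1^{-2}$, define

$$\Delta_n(\theta)=E_\theta\Big[\frac1{m_F(X^n)}\int_{\{\rho\le n^{-1/2}\}}w(y)\Big(\sqrt{p_y^n(X^n)}-\sqrt{p_{\pi(y)}^n(X^n)}\Big)^2dy\Big].$$

**Lemma 3.3:** *If $\theta\in F$ satisfies Condition B, then $\delta_n(\theta)\le C_\theta\,(\varepsilon_k(\theta)+\Delta_n(\theta))$ whenever $2^k\le n<2^{k+1}$ and $n\ge r_1^{-2}$.*

**Proof:** Write $\varepsilon=\varepsilon_k(\theta)$, $A=A_k(\theta)$, $s=s_\theta$ and $E=E_\theta$. Constants may depend on $\theta$. We may assume that $\varepsilon$ is small. Note that $\varepsilon\ge1/n$.

Put $t=(\log1/\varepsilon)^{2/3}$, so that $e^{-ct^2}\lesssim\varepsilon$ and $e^{Ct}=\varepsilon^{-o(1)}$. Let $y_u=\theta+u/\sqrt n$ and $s'_u=s_{\pi(y_u)}$, and define

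$$\alpha(u)=\sqrt n\,\|g(y_u)-s-A\cdot u/\sqrt n\|+(L+1)\sqrt n\,D(y_u).$$

This function is Lipschitz uniformly in $n$, and $\int\alpha^2e^{-|u|}du\lesssim\varepsilon$. Hence $\alpha\lesssim(e^t\varepsilon)^{1/(d+2)}$ on $|u|\le t$. We let $\eta$ stand for a quantity of the form $Ce^{C|u|}(\alpha(u)+\sqrt\varepsilon)$. Every such quantity is uniformly small on $|u|\le t$.

*Step 1: a score adapted to the sample size.* Let $\xi_0=2A/(\sqrt n\,s)$ on $\{s>0,\ |A|\le\sqrt n\,s\}$, and let $\xi_0=0$ elsewhere. Then $|\xi_0|\le2$, $nE|\xi_0|^2\lesssim1$ and $nE|\xi_0|^4\lesssim\varepsilon$. For $|u|\le t$,

$$\sqrt n\,\|s'_u-s(1+u\cdot\xi_0/2)\|\lesssim\alpha(u)+|u|\sqrt\varepsilon.\tag{3.2}$$

We have $\langle s'_u-s,s\rangle=-\|s'_u-s\|^2/2=O(|u|^2/n)$. Pair the difference in (3.2) with $s$, square, and integrate over $|u|\le1$. This gives $n|E\xi_0|^2\lesssim\varepsilon$. Thus (3.2) and the moment bounds also hold for $\xi=\xi_0-E\xi_0$, and $|\xi|\le4$.

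Let $J=nE\xi\xi^T$ and $Z=\sum_i\xi(X_i)$. For $|u|=1$, Condition B gives $\sqrt n\|s'_u-s\|\ge c(1-\alpha(u))$. By (3.2), the eigenvalues of $J$ lie in $[c,C]$. Since $nE|\xi|^3\lesssim\sqrt\varepsilon$, Taylor's formula gives

$$n\log Ee^{u\cdot\xi}=\tfrac12u^TJu+O(e^{C|u|}\sqrt\varepsilon),\qquad|u|\le t.\tag{3.3}$$

*Step 2: a product calculation.* For $|u|\le t$, put

$$r=\frac{s'_u}s,\qquad\tilde r=\exp\Big(\frac{u\cdot\xi}2-\frac{u^TJu}{4n}\Big),\qquad q=\exp\Big(-\frac{u\cdot\xi}2+\frac{u^TJu}{8n}\Big).$$

From (3.2) and the fourth moment bound, $nE(r-\tilde r)^2\le\eta^2$. Also $n(1-Er^2)\le\eta^2$ by (3.2), and $n|E\tilde r^2-1|\le\eta$ by (3.3). Both $\sup q$ and $nE[(q-1)^2\tilde r^2]$ are at most $Ce^{C|u|}$.

Let $\|\cdot\|_q$ be the norm of $L^2(q\,dP_\theta)$. From

$$q(r^2-\tilde r^2)=(r^2-\tilde r^2)+(q-1)(r-\tilde r)^2+2(q-1)\tilde r(r-\tilde r)$$

we obtain $n\,\big|\|r\|_q^2-\|\tilde r\|_q^2\big|\le\eta$. By (3.3), $\|\tilde r\|_q^{2n}\asymp e^{-u^TJu/4}$. The angle $\varphi$ between $r$ and $\tilde r$ therefore satisfies $n(1-\cos\varphi)\le\eta^2$. With products taken over the observations,

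$$E\Big[\prod q\,\Big(\prod r-\prod\tilde r\Big)^2\Big]=(\|r\|_q^n-\|\tilde r\|_q^n)^2+2\|r\|_q^n\|\tilde r\|_q^n(1-\cos^n\varphi)\le\eta^2e^{-c|u|^2}.\tag{3.4}$$

*Step 3: the posterior.* Let $v(u)=w(y_u)/w(\theta)$, and define

$$f=\sqrt v\,\prod\frac{s_{y_u}}s,\qquad f'=\sqrt v\,\prod r,\qquad\tilde f=\exp\big(\tfrac12u\cdot Z-\tfrac14u^TJu\big).$$

In the variable $u$, the posterior is proportional to $f^2$. The function $\tilde f^2$ is proportional to the normal density with mean $J^{-1}Z$ and nonrandom covariance $J^{-1}$. Its integral satisfies $Q=\int\tilde f^2\asymp\exp(Z^TJ^{-1}Z/2)$. Completing the square shows that $1/Q\lesssim\prod q$ for each $u$.

We claim that $E\min(1,\mathcal R)\lesssim\varepsilon$, where

$$\mathcal R=\frac1Q\int_{|u|\le t}(f'-\tilde f)^2+\frac1Q\int_{|u|>t}\tilde f^2+\frac1Q\int_{|u|>t}f^2.$$

On $|u|\le t$ we have $|\sqrt v-1|\lesssim|u|/\sqrt n$. By (3.4), the first term has expectation at most $C\int\eta^2e^{-c|u|^2}du\lesssim\varepsilon$.

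The second term is $O(e^{-ct^2})$ unless $|Z|>c't$. By (3.3) and Chernoff's bound, that event has probability $O(e^{-ct^2})$.

For the third term, let $G$ be the event that the sample mean of $\psi$ is within $t/(2\sqrt n)$ of $E\psi$. Hoeffding's inequality and Condition B give $P_\theta(G^c)\lesssim e^{-ct^2}$, and $P_{y_u}(G)\lesssim e^{-c\min(|u|^2,n)}$ for $|u|>t$. The function $v$ is bounded on $|u|\le c\sqrt n$ and has integral $n^{d/2}/w(\theta)$. Hence

$$E\Big[\mathbf 1_G\int_{|u|>t}f^2\Big]\lesssim e^{-ct^2}+n^{d/2}e^{-cn}.\tag{3.5}$$

Since $Q\ge c$, the claim follows.

Finally, $f=f'$ when $y_u\in F$. On $\{\mathcal R\le1\}$, therefore, $\int_{\{y_u\in F\}}f^2\le5Q$. Also $\rho(y_u)\le n^{-1/2}$ for $|u|\le t$. It follows that

$$E\Big[\mathbf 1_{\{\mathcal R\le1\}}\frac1Q\int_{|u|\le t}(f-f')^2\Big]\le5\Delta_n(\theta).$$

The squared Hellinger distance between the normalized versions of $f^2$ and $\tilde f^2$ is at most $\min(2,\ 4Q^{-1}\int(f-\tilde f)^2)$. This proves the lemma. □

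**Proof that ii) implies i):** Integrating $\Delta_n$ against the prior on $F$ cancels $m_F$. Consequently,

$$\sum_{n\ge r_1^{-2}}\frac1n\int_Fw\Delta_n\,d\theta\le\int_{N\setminus F}w(y)\sum_{n\le\rho(y)^{-2}}\frac{\min(2,na(y)^2)}n\,dy\lesssim\int_{N\setminus F}\Big(1+\log^+\frac a\rho\Big)dy.$$

This is finite by (3.1). Now apply Lemmas 3.2 and 3.3. □

**4. Inequalities for three densities.** Along an arithmetic progression, the logarithm of a normal density has a constant second difference. In this section we see what this implies about a single observation. All constants here are absolute.

Let $p_-,p_0,p_+$ be densities, and let $X_1,\dots,X_n$ be i.i.d. from $p_0$. Put $h_\pm=H(p_0,p_\pm)$ and $y_\pm=\log(p_\pm/p_0)\in[-\infty,\infty)$. Let $Y_\pm=\sum_iy_\pm(X_i)$ and $z=y_++y_-$. An inequality with $\pm$ is required for both signs. Define

$$\mathcal E=E\big[\mathbf 1\{y_\pm\le4\}\min(1,z^2)\big].$$

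**Lemma 4.1:** *There are constants $R\ge5$ and $\epsilon_0,C_1,c>0$ with the following property. Suppose $-1001\le a\le1$ and*

$$\epsilon:=E\big[\mathbf 1\{Y_\pm\le R\}\min\{1,(Y_++Y_--a)^2\}\big]\le\epsilon_0.$$

*Then:*

*a) $nh_\pm^2\le C_1$ and $\int\min(p_0^n,p_\pm^n)\ge c$;*

*b) if $a\le-1/5$, then $n(h_+^2+h_-^2)\ge c$;*

*c) $n\mathcal E\lesssim\epsilon+1/n$.*

**Proof:** Since $Ee^{Y_\pm}\le1$, for small $\epsilon_0$ we have

$$P\big(Y_\pm\le5,\ |Y_++Y_--a|\le1/10\big)\ge0.98.\tag{4.1}$$

On this event $Y_\pm\ge a-6$. Hence the affinities $Ee^{Y_\pm/2}=(1-h_\pm^2/2)^n$ are bounded below. This gives a), with constants independent of $R$.

If $a\le-1/5$, then for one of the signs, $Y\le-1/20$ with probability at least $0.49$. Since $E(e^{Y_\pm/2}-1)^2\le nh_\pm^2$, this gives b).

For c) we may assume that $n$ is large. By a), the event $\{y_\pm\le4\}$ has probability $1-O(1/n)$. Condition every observation on this event, and write $E'$ and $P'$ for the new expectation and probability. Expectations of nonnegative functions of the sample increase by at most a constant factor.

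Put $\nu=\min(1,|y_+|+|y_-|)$ and $\zeta=e^{z/2}-1$. Then

$$E'\nu^2\lesssim1/n,\qquad|E'\zeta|\lesssim1/n.\tag{4.2}$$

The first bound follows from a). For the second, write $r_\pm=e^{y_\pm/2}-1$, so that $\zeta=r_++r_-+r_+r_-$. Now use $Er_\pm=-h_\pm^2/2$, $Er_\pm^2=h_\pm^2$ and the Cauchy-Schwarz inequality.

Let $Y'_\pm$ be the sums over $i\ge2$, and put $D'=Y'_++Y'_--a$. Since $E'e^{Y'_\pm}\le C$, we can choose $R_1\ge4$ with $P'(Y'_\pm\le R_1-4)\ge0.95$. Take $R=R_1+8$. Let $\tau$ denote truncation to $[-1,1]$. With probability at least $1/2$, independently of $Y'$, we have $\nu(X_1)\le C/\sqrt n$. Hence

$$E'\big[\mathbf 1\{Y'_\pm\le R-1\}\tau(D')^2\big]\lesssim\epsilon':=\epsilon+1/n.\tag{4.3}$$

In particular, the event $\mathcal G=\{Y'_\pm\le R_1-4,\ |D'|\le1/2\}$ has probability at least $0.9$.

For $Y=(Y_+,Y_-)$ define

$$\chi(Y)=\min\{1,(R_1+1-\max(Y_+,Y_-))^+\},\qquad F(Y)=\chi(Y)\,\tau(Y_++Y_--a),$$

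and put $G(y)=E'F(Y'+y)$. The centered projections of $F(Y)$ on the individual observations are orthogonal, so

$$n\operatorname{Var}'G(y(X_1))\le E'F(Y)^2\lesssim\epsilon.\tag{4.4}$$

We claim that, for $y_\pm\le4$,

$$G(y)-G(0)=\alpha(y)\zeta+O(\sqrt{\epsilon'}\,\nu)\qquad\text{with }c\le\alpha(y)\le C.\tag{4.5}$$

Suppose first that $y_\pm\ge-6$. The left side equals

$$E'\big[\chi(Y'+y)\{\tau(D'+z)-\tau(D')\}\big]+E'\big[\{\chi(Y'+y)-\chi(Y')\}\tau(D')\big].$$

The first integrand has the sign of $z$. Its modulus is at most $|z|$, and is at least $\min(|z|,1/2)$ on $\mathcal G$. In the second term, the difference in braces has modulus at most $\nu$ and vanishes unless $Y'_\pm\le R-1$. So (4.3) gives (4.5).

If one of $y_\pm$ is below $-6$, then $z<-2$ and $F(Y'+y)=-1$ on $\mathcal G$. Thus $G(y)\le-0.8$, while $|G(0)|\lesssim\sqrt{\epsilon'}$. Again (4.5) holds.

Let $b=E'G(y)-G(0)$. By (4.2), (4.4) and (4.5), $\alpha\zeta=b+\varrho$ with $E'\varrho^2\lesssim\epsilon'/n$. Divide by $\alpha$ and take expectations. By (4.2), $|b|\lesssim1/n+\sqrt{\epsilon'/n}$. Therefore $nE'\zeta^2\lesssim\epsilon'$, which proves c). □

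We need two divergences. With $u(y)=\min\{1,(y-3)^+\}^2$, let

$$U(p,p')=\int p'\,u\Big(\log\frac{p'}p\Big)d\lambda,\qquad B(p,p')=\int(p+p')\min\Big\{e^8,\frac{(p-p')^2}{pp'}\Big\}d\lambda.$$

The first measures the mass of $p'$ where it greatly exceeds $p$. The second is a truncated symmetric chi-square divergence. Comparing integrands shows that $U\le2H^2$ and $B\ge H^2$.

**Lemma 4.2:** *For any three densities,*

$$U(p_-,p_0)\le2e^{-3}U(p_0,p_+)+2\mathcal E,\tag{4.6}$$

$$2B(p_-,p_0)+2B(p_0,p_+)\le B(p_-,p_+)+C\Big[\mathcal E+\sum_\pm\{U(p_0,p_\pm)+U(p_\pm,p_0)\}\Big].\tag{4.7}$$

**Proof:** If $y_\pm\le4$, then $u(-y_-)\le2u(y_+)+2\min(1,z^2)$. Otherwise $u(-y_-)\le u(y_+)$. Since $p_0u(y_+)\le e^{-3}p_+u(y_+)$, integration gives (4.6).

We prove (4.7) pointwise in $x$. Suppose that one of the two adjacent ratios lies outside $[e^{-4},e^4]$. Then the $U$ integrands sum to at least a constant times $p_-+p_0+p_+$, which suffices.

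Otherwise no truncation occurs in $B$. Normalize so that $p_0=1$ and $p_\pm=e^{\pm y+z/2}$. Let $\Phi(y,z)$ be the integrand of $2B(p_-,p_0)+2B(p_0,p_+)-B(p_-,p_+)$. It is smooth and even in $y$. Direct calculation gives

$$\Phi(y,0)=-(e^y-e^{-y})^2(e^y+e^{-y}-2)\le-4y^4,\qquad\Phi(0,z)=O(z^2).$$

It follows that $\partial_z\Phi(y,0)=O(y^2)$. On the bounded range in question,

$$\Phi(y,z)\le-4y^4+Cy^2|z|+Cz^2\lesssim\min(1,z^2).\qquad\square$$

**5. Necessity.** Let $\Omega_*=\{\theta:\mathcal C(\theta)<\infty\}$. Choose $n_k$ uniformly at random from the integers in $[2^k,2^{k+1})$. By Fubini's theorem, we can fix a realization such that $\sum_k\delta_{n_k}(\theta)<\infty$ for almost every $\theta\in\Omega_*$. Put $\bar\delta_k=\delta_{n_k}+2^{-k}$.

Using countable dense families, we make two measurable choices. Let $\Sigma_k(\theta)$ attain the infimum (1.1) for $n=n_k$ to within $2^{-k}$. Let $\gamma_k$ be a normal density, with covariance $V_k$, that is a function of $w_{n_k}$ and minimizes $\eta_k=H^2(w_{n_k},\gamma_k)$ to within $2^{-k}$.

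Let $b_k(\theta)=\min(1,\max_i\log^2\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $V_k^{-1}\Sigma_k(\theta)$. The triangle inequality and the formula for the affinity of two normal densities give

$$E_\theta\eta_k\le\bar\delta_k(\theta),\qquad E_\theta b_k(\theta)\lesssim\bar\delta_k(\theta).\tag{5.1}$$

By the consistency theorem of Doob (1949), $\Sigma_k(\theta)\to0$ for almost every $\theta\in\Omega_*$.

The proof uses parameters near $\Omega_*$ that need not belong to it. We control them by a weight. Let

$$S_k(\theta)=\sum_{l\le k}\bar\delta_l(\theta),\qquad W_k(\theta)=\big(C_2+\sqrt{S_k(\theta)}\big)^{-4},\qquad\hat S_k=\sum_{l\le k}\eta_l.$$

Definition (1.1) gives $|\sqrt{\delta_n(\theta)}-\sqrt{\delta_n(\theta')}|\le\sqrt{2n}\,h(\theta,\theta')$. By Minkowski's inequality, $|\sqrt{S_k(\theta)}-\sqrt{S_k(\theta')}|\lesssim\sqrt{n_k}\,h(\theta,\theta')$. We can therefore choose $C_2\ge1$ so that

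$$n_kh^2(\theta,\theta')\le C_1\quad\text{implies}\quad W_k(\theta')\ge W_k(\theta)/2.\tag{5.2}$$

Comparison with $\int_0^\infty(1+x)^{-2}dx$ shows that, for every parameter and every sample,

$$\sum_kW_k\bar\delta_k\le1,\qquad\sum_k(1+\hat S_k)^{-2}\eta_k\le1.\tag{5.3}$$

For almost every $\theta\in\Omega_*$, we have $\inf_kW_k(\theta)>0$, and $\sup_k\hat S_k<\infty$ almost surely under $P_\theta$.

Fix concentric open balls $\Omega_0\subsetneq\Omega_1$ with closures in $\Omega$. It suffices to treat $\theta\in\Omega_0$. Choose $r_0$ less than half the difference of the radii, and so small that $|\log w(y)/w(\theta)|\le1/100$ whenever $\theta\in\Omega_1$ and $|y-\theta|\le r_0$.

Fix a unit vector $v$. For $\theta\in\Omega_1$ and $r\le r_0$, put

$$J_k(\theta)=v^T\Sigma_k(\theta)^{-1}v,\qquad\kappa=r^2J_k(\theta),\qquad\hat\kappa=r^2v^TV_k^{-1}v.$$

We use the notation of Section 4 with $n=n_k$ and the densities at $\theta_i=\theta+irv$, $i=-1,0,1$. Let $c_w=\log[w(\theta_1)w(\theta_{-1})/w(\theta)^2]$ and $\omega(x)=\sqrt x\,\mathbf 1\{x\le4000\}$. Define

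$$T=\mathbf 1\{Y_\pm\le R\}\min\{1,(Y_++Y_-+c_w+\hat\kappa)^2\},$$

$$e_k(\theta,r)=W_k(\theta)\,E_\theta\big[\omega(\hat\kappa)(T+b_k(\theta))+\omega(\kappa)b_k(\theta)\big].$$

Set $e_k=0$ for $\theta\notin\Omega_1$.

**Lemma 5.1:** *Uniformly in $v$,*

$$\sum_k\int\int_0^{r_0}e_k(\theta,r)\,\frac{dr}r\,d\theta\le C.$$

**Proof:** Since $\int_0^\infty\omega(r^2J)\,dr/r$ is a finite constant independent of $J$, the terms containing $b_k$ are handled by (5.1) and (5.3). It remains to treat the bounded variable $\bar T=\int_0^{r_0}\omega(\hat\kappa)T\,dr/r$.

Write $f=w_{n_k}$, $\gamma=\gamma_k$ and $\ell=\min\{1,\log^2(f/\gamma)\}$. Then $\int(f+\gamma)\ell\lesssim\eta_k$. For $\hat\kappa\le4000$, we claim that

$$f(\theta)T\lesssim\sum_{i=-1}^1(f+\gamma)(\theta_i)\,\ell(\theta_i).\tag{5.4}$$

We may assume that $Y_\pm\le R$ and $\ell(\theta)<1$, so that $f(\theta)/\gamma(\theta)\in[1/e,e]$. If $\gamma(\theta_i)\ge e^{R+3}\gamma(\theta)$ for some $i$, then $\ell(\theta_i)=1$, and (5.4) follows. Otherwise, the identity $\gamma(\theta_1)\gamma(\theta_{-1})=e^{-\hat\kappa}\gamma(\theta)^2$ makes the three values of $\gamma$ comparable. Since $Y_++Y_-+c_w+\hat\kappa$ is the second difference of $\log(f/\gamma)$, (5.4) follows again.

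Bayes' formula, (5.4) and (5.3) now give

$$\sum_k\int_{\Omega_1}w(\theta)E_\theta\big[(1+\hat S_k)^{-2}\bar T\big]d\theta\lesssim1.\tag{5.5}$$

We must replace the random weight by $W_k$. Fix $\theta$. The variable $\bar T$ is symmetric in $n_k$ observations. The decomposition of Hoeffding (1948) gives $\operatorname{Var}E(\bar T\mid X^{n_l})\le(n_l/n_k)\operatorname{Var}\bar T$ for $l\le k$. By (5.1) and the Cauchy-Schwarz inequality,

$$E_\theta[\bar T\hat S_k]\le S_kE_\theta\bar T+C\sqrt{\delta_k^\sharp\,E_\theta\bar T},\qquad\delta_k^\sharp=\sum_{l\le k}2^{(l-k)/2}\bar\delta_l.$$

Hence $E_\theta[\bar T;\hat S_k>4(1+S_k)]\le\frac12E_\theta\bar T+C\delta_k^\sharp$. It follows that

$$W_kE_\theta\bar T\lesssim E_\theta\big[(1+\hat S_k)^{-2}\bar T\big]+W_k\delta_k^\sharp.$$

Since $W_k$ decreases in $k$, the last terms have a bounded sum by (5.3). The prior is bounded below on $\Omega_1$, so (5.5) completes the proof. □

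Call $(\theta,r)$ *good* at level $k$ if $\kappa\le1000$ and $e_k(\theta,r)\le\epsilon_1W_k(\theta)\sqrt\kappa$, where $\epsilon_1$ is a small absolute constant. When $\kappa\le1000$ and $b_k(\theta)<1$, we have $\omega(\hat\kappa)\asymp\sqrt\kappa$ and $(\hat\kappa-\kappa)^2\lesssim b_k(\theta)$. Thus Lemma 4.1 applies to a good pair, with

$$a=-\kappa-c_w,\qquad\epsilon\lesssim\frac{e_k(\theta,r)}{W_k(\theta)\sqrt\kappa}.$$

**Lemma 5.2:** *If $\theta$ and $\theta'=\theta\pm rv$ lie in $\Omega_1$ and $\kappa\le1000$, then*

$$W_k(\theta)\min\Big\{1,\log^2\frac{J_k(\theta')}{J_k(\theta)}\Big\}\lesssim\frac{e_k(\theta,r)+e_k(\theta',r)}{\sqrt\kappa}.$$

**Proof:** This is immediate unless $(\theta,r)$ is good. In that case, by Lemma 4.1a), the measure with density $\min(p_\theta^n,p_{\theta'}^n)$ gives mass at least $c/2$ to $\{b_k(\theta)<1\}$. On this set, the minimum in the statement is at most

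$$2b_k(\theta)+2b_k(\theta')\lesssim\kappa^{-1/2}\omega(\hat\kappa)\{b_k(\theta)+b_k(\theta')\}.$$

Integrate and apply (5.2). □

For a segment $I\subset\Omega$, let $B(I)$ be the divergence $B$ between the densities at its endpoints. Put

$$\Xi_k(\theta,r)=\sum_{i\in\mathbf Z}2^{-|i|}e_k(\theta+irv,r).$$

**Lemma 5.3:** *Let $\theta\in\Omega_0$ and $1/2\le\kappa\le600$. Let $I=[\theta-rv,\theta+rv]$ have halves $I'$ and $I''$. If $\xi=(\Xi_k(\theta,r)+1/n_k+r)/W_k(\theta)$ is below a small constant, then*

$$2B(I')+2B(I'')\le(1+C\xi)B(I),\qquad n_kB(I)\ge c.$$

**Proof:** Suppress $k$ and $r$. Let $\chi_0$ be a Lipschitz function with values in $[0,1]$, equal to one on $[\log\frac12,\log600]$ and zero outside $[\log\frac14,\log1000]$. Put $\chi(y)=\chi_0(\log(r^2J(y)))^2$ and

$$G(y)=W(y)\chi(y)\min\{nU(p_{y-rv},p_y),\,2C_1\}.$$

For $y$ and $y'=y+rv$ in $\Omega_1$, we claim that

$$G(y)\le\tfrac12G(y')+C\{e(y)+e(y')+1/n\}.\tag{5.6}$$

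This is immediate unless $\chi(y)>0$ and $(y,r)$ is good. In that case $nU(p_y,p_{y'})\le2C_1$, and Lemma 5.2 and (5.2) give

$$W(y)\chi(y)\le4W(y')\chi(y')+C\{e(y)+e(y')\}.\tag{5.7}$$

Combine this with (4.6) and Lemma 4.1c). Since $8e^{-3}<1/2$, we obtain (5.6).

Starting from $\theta$ or $\theta+rv$, iterate (5.6) until the next point would leave $\Omega_1$. The remainder is $O(2^{-c/r})=O(r)$. Thus $G(\theta)+G(\theta+rv)\lesssim W(\theta)\xi$.

Since $\xi$ is small, $(\theta,r)$ is good, so the truncation at $2C_1$ is inactive at both points. Using $\chi(\theta)=1$ and (5.7), we get

$$nU(p_{\theta-rv},p_\theta)+nU(p_\theta,p_{\theta+rv})\lesssim\xi.$$

The same holds with $v$ reversed, and $n\mathcal E\lesssim\xi$. By (4.7),

$$2B(I')+2B(I'')\le B(I)+C\xi/n.$$

By Lemma 4.1b), $B(I')+B(I'')\ge c/n$. Both conclusions follow. □

We record one more consequence. For $\theta\in\Omega_0$, put

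$$q_k(\theta,v)=\int_{|z|\le r_0}\{e_k(\theta,|z|)+e_k(\theta+zv,|z|)\}\frac{dz}{|z|}.$$

By Lemma 5.1, $\sum_k\int_{\Omega_0}q_k\,d\theta\le C$ uniformly in $v$. Call $z$ *regular* at level $k$ if

$$n_kh^2(\theta,\theta+zv)\le C_1\quad\text{and}\quad\tfrac12\le J_k(\theta+zv)/J_k(\theta)\le2.$$

Apply Lemmas 4.1a) and 5.2 with step $|z|$. For $r\le r_0$ with $r^2J_k(\theta)\le300$, we obtain

$$\frac1{2r}\big|\{|z|\le r:z\text{ is not regular}\}\big|\lesssim\frac{q_k(\theta,v)}{W_k(\theta)\,r\sqrt{J_k(\theta)}}.\tag{5.8}$$

**Proof of Theorem 2.2:** The assertions below hold for almost every $\theta\in\Omega_*\cap\Omega_0$.

*Step 1: $J_{k+1}(\theta)\le300J_k(\theta)$ for large $k$.* Let $f$, $\gamma$ and $\ell$ now refer to level $k+1$. Let $\mathcal B_k(r)$ be the event that

$$r^2v^TV_k^{-1}v\in[\tfrac13,12],\qquad|\log f(\theta_{\pm1})/f(\theta)|\le46,\qquad\max_i\ell(\theta_i)=1.$$

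On this event, $f(\theta)\lesssim\sum_if(\theta_i)\ell(\theta_i)$. The variables $T'_k=\int_0^{r_0}\mathbf 1_{\mathcal B_k(r)}dr/r$ are uniformly bounded. As in (5.5), $\sum_k(1+\hat S_{k+1})^{-2}T'_k$ has finite joint expectation. Hence $T'_k\to0$ almost surely under $P_\theta$, and $E_\theta T'_k\to0$.

We also have $q_k\to0$ and $J_k(\theta)\to\infty$. For large $k$, we can therefore choose $r$ with $1\le r^2J_k(\theta)\le4$ such that $(\theta,r)$ is good and $P_\theta(\mathcal B_k(r))\le0.1$.

By (4.1), a block of $n_k$ observations has $Y_\pm\ge-10$ with probability at least $0.98$. Four blocks have $Y_\pm\ge-40$ with probability at least $0.92$. Split these $4n_k$ observations into the first $n_{k+1}$ and the rest. Both parts have $Y_\pm\le5$, except with probability $4e^{-5}$. So, with probability at least $0.89$, the first part has $-45\le Y_\pm\le5$.

With positive probability, then, this happens, $b_k(\theta)<1$, $b_{k+1}(\theta)<1$, and $\mathcal B_k(r)$ fails. In that case all three values $\ell(\theta_i)$ are less than one. The second difference of $\log\gamma$ gives $r^2v^TV_{k+1}^{-1}v\le96$. Therefore $r^2J_{k+1}(\theta)\le96e<300$.

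*Step 2: $J_k(\theta)=O(n_k)$.* Choose $\log L$ uniformly on $[\log r_0,\log2r_0]$ and, independently, $z_0$ uniformly on $[0,1]$. At stage $j$, cut each line parallel to $v$ at the points $y$ with $y\cdot v\in L(z_0+2^{-j}\mathbf Z)$. Let $I_j$ be the segment containing $\theta$. It has half-length $r_j=L2^{-j-1}$ and midpoint $\tau_j=\theta+z_jv$, where $z_j$ is uniform on $[-r_j,r_j]$ given $L$.

Call $j$ and $k$ *matched* if $1\le r_j^2J_k(\theta)\le300$. Every large $k$ has between one and five matches. By Step 1, every large $j$ has a match.

By (5.8) and the Borel-Cantelli lemma, almost surely $z_j$ is regular at level $k$ for all but finitely many matched pairs. For these pairs,

$$\tfrac12\le r_j^2J_k(\tau_j)\le600,\qquad W_k(\tau_j)\ge\tfrac12\inf_lW_l(\theta)>0.$$

Average $\sum_{j,k}\Xi_k(\tau_j,r_j)$ over the grid and integrate over $\theta$. The result is finite, by Lemma 5.1 and translation invariance of Lebesgue measure. So the quantities $\xi$ of Lemma 5.3, evaluated at $(\tau_j,r_j)$, are almost surely summable over matched pairs.

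Let $x_j\in[0,\infty]$ be the least number such that $2B(I'_j)+2B(I''_j)\le(1+x_j)B(I_j)$, with $x_j=\infty$ if there is none. Lemma 5.3 shows that, for almost every grid and almost every $\theta\in\Omega_*\cap\Omega_0$, we have $\sum_{j\ge j_0}x_j<\infty$ for some $j_0$.

Now fix the grid and a stage $j_0$ segment contained in $\Omega$. Let $\theta$ be uniform on this segment, with the dyadic filtration. The variables $x_j$ and $M_j=B(I_j)/r_j^2$ are determined by $I_j$, and

$$E(M_{j+1}\mid I_j)=\frac{2B(I'_j)+2B(I''_j)}{r_j^2}\le(1+x_j)M_j$$

when $x_j$ is finite. Hence $M_j\prod_{j_0\le i<j}(1+x_i)^{-1}$ is a nonnegative supermartingale. It follows that $M_j$ is bounded almost everywhere on $\{\sum_{j\ge j_0}x_j<\infty\}$.

For large matched pairs, Lemma 5.3 gives $n_kr_j^2M_j\ge c$. Therefore $J_k(\theta)\le300/r_j^2\lesssim n_kM_j=O(n_k)$.

*Step 3: differentiability.* For small $r$, Step 1 provides a $k$ with $1\le r^2J_k(\theta)\le300$, and $k\to\infty$ as $r\to0$. By Step 2, $1/n_k=O(r^2)$. By (5.8), there is a finite $M(\theta,v)$ such that $h(\theta,\theta+zv)\le M(\theta,v)r$ for all but a fraction $o(1)$ of the $z\in[-r,r]$.

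By Fubini's theorem, for almost every $\theta$ this holds for almost every $v$. Fix $\eta>0$. Let $F_M$ be the set of $\theta$ such that, for all $r\le1/M$, the inequality $h(\theta,y)\le Mr$ holds on all but a fraction $\eta$ of $B(\theta,r)$. Polar coordinates and dominated convergence show that almost every $\theta\in\Omega_*\cap\Omega_0$ lies in some $F_M$.

We finish with the usual argument for approximate differentiability (Federer, 1969, 3.1.8). For $\eta=\eta(d)$ small, two points of $F_M$ at distance $r\le1/M$ have a common nonexceptional $y$. So $s$ is $2M$-Lipschitz on $F_M$. Extend it to a nonnegative Lipschitz map as in Section 3. At almost every density point of $F_M$, the derivative of this extension is a derivative of $s$ off the complement of $F_M$. □

**Proof of Theorem 2.1:** Clearly iii) implies ii). By Section 3, it remains to show that i) implies ii).

For almost every $\theta\in\Omega_*\cap\Omega_0$, we have $\sum_k\int q_k(\theta,v)\,dv<\infty$, the integral being over the unit sphere. Step 2 in the coordinate directions gives $\operatorname{tr}\Sigma_k(\theta)^{-1}=O(n_k)$. Allow constants to depend on $\theta$. Choose $t_k=c_0n_k^{-1/2}$ so that $t_k^2J_k(\theta)\le1$ for every $v$.

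We claim that, for large $k$ and every $v$, the fraction of $z\in[-t_k,t_k]$ with $n_kh^2(\theta,\theta+zv)>C_1$ is at most $Cq_k(\theta,v)$. Let $c_1$ be a small constant. If $J_k(\theta)\ge c_1n_k$, the claim is (5.8).

Otherwise, take $r=J_k(\theta)^{-1/2}$, which tends to zero uniformly in $v$. For small $c_1$, Condition B shows that no $z$ with $r/2\le|z|\le r$ is regular. Then (5.8) gives $q_k(\theta,v)\ge c$, and the claim is trivial.

For $K$ large, a point $y$ with $t_{k+1}<|y-\theta|\le t_k$ and $h(\theta,y)>K|y-\theta|$ satisfies $n_kh^2(\theta,y)>C_1$. The logarithmic measure of the set of such points is at most $C\int q_k(\theta,v)\,dv$. Summing over $k$ gives Condition A. □

**6. Applications.** We give two consequences. The first removes the exceptional sets from the regularity condition for location families.

**Proposition 6.1:** *Let $p_\theta(x)=f(x-\theta)$, where $f$ is any density on $\mathbf R^d$. If the Fisher information is finite, in the sense that $\sqrt f$ has a square integrable weak gradient, then $\mathcal C(\theta)<\infty$ almost everywhere. Otherwise $\mathcal C(\theta)=\infty$ almost everywhere.*

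**Proof:** Condition B holds everywhere. For $y$ near $\theta$, use the functions $\cos(tx_j)$ and $\sin(tx_j)$, with $t>0$ so small that the characteristic function of $f$ is nonzero at the corresponding frequencies. For the other $y$, use the fact that translates of a distribution converge weakly only when the shifts converge.

Write $h(u)=\|\sqrt f(\cdot-u)-\sqrt f\|$. Finite information is equivalent to $h(u)=O(|u|)$, which gives Condition A. Theorem 2.1 proves the first assertion.

If $\mathcal C$ is finite on a set of positive measure, Theorem 2.2 gives $h(u)\le M|u|$ on a set of density one at the origin. Every small $u$ is the sum of two members of this set, each of length at most $|u|$. Since $h$ is subadditive, $h(u)\le2M|u|$. The information is therefore finite. □

The second consequence concerns the logarithm of the Bayes factor, whose expectation is the entropy risk studied by Clarke and Barron (1990a, 1990b). Its expansion in probability follows from the shape of the posterior and Condition B, with no smoothness assumed.

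**Proposition 6.2:** *For almost every $\theta$ at which $\mathcal C(\theta)<\infty$ and Condition B holds, the marginal density $m_n$ satisfies*

$$\log\frac{p_\theta^n(X^n)}{m_n(X^n)}=\frac d2\log\frac n{2\pi}+\frac12\log\det I(\theta)+\log\frac1{w(\theta)}-\frac12|Z_n|^2+o_{P_\theta}(1),$$

*where $Z_n=(nI(\theta))^{-1/2}\sum_i2\dot s(X_i)/s_\theta(X_i)$ is asymptotically standard normal.*

**Proof:** By Theorem 2.1, iii) holds. With $f$ as in Lemma 3.3,

$$m_n/p_\theta^n=n^{-d/2}w(\theta)\int f^2(u)\,du.$$

The test used for (3.5) makes the integral over $|u|>t$ negligible in probability as $n\to\infty$ and then $t\to\infty$.

The exceptional set in iii) has density zero. Every subsequence therefore has a further subsequence along which, for almost every $u$, the point $\theta+u/\sqrt n$ eventually avoids that set. For these $u$, local asymptotic normality holds (van der Vaart, 1998, proof of Theorem 7.2). Writing $I=I(\theta)$, we have

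$$f^2(u)-\exp\big(u^TI^{1/2}Z_n-\tfrac12u^TIu\big)\to0$$

in probability. The variables $f^2(u)$ are uniformly integrable, since their limit law has mean one and their expectations are at most $1+o(1)$.

After multiplication by $e^{-|Z_n|^2/2}$, the displayed difference therefore tends to zero in $L^1$. Its $L^1$ norm is bounded uniformly on $|u|\le t$. Integrating over this ball and letting $t\to\infty$ gives

$$e^{-|Z_n|^2/2}\int f^2\,du\to(2\pi)^{d/2}(\det I)^{-1/2}$$

in probability, which is the stated expansion. □
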